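# Filling holes by orthogonality: a sharp threshold for generic functions on a grid

Claude

*Autonomous unpublished manuscript*

**Keywords:** Function estimation; Orthogonality constraints; Kernel-based methods; Missing data; Identifiability

## Abstract

Orthogonality among tasks has been observed to help kernel-based estimators most when some tasks have holes, that is, input locations with no measurement. We determine how large the holes can be. We consider $r$ mutually orthogonal functions of unknown norms in the span of the kernel sections at $n$ locations. The results hold for any inner product and for all such families outside a set of measure zero.

For $n\ge 2r$, exact data determine the missing values uniquely whenever each task misses fewer than $(r-1)/2$ locations and each location is missed by fewer than $(r-1)/2$ tasks. The holes are otherwise arbitrary. The threshold equals the number of constraints per task, so it cannot be raised. For every $n\ge r$, which includes square orthogonal matrices, uniqueness holds with the bound $r/2-20r^{2/3}$. Under either hypothesis, global minimizers of the orthogonality-penalized kernel estimator recover the holes as the noise vanishes, provided the penalty grows suitably. Finally, for $n\ge2r$ and holes that are windows with distinct right endpoints, we find the exact dimension of the remaining ambiguity.

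## 1. Introduction

A kernel estimator reconstructs a function by balancing data fit against smoothness. Where samples are absent it can rely only on smoothness, and its error there does not vanish with the noise. Multi-task learning offers a remedy, since a region hidden for one function may be visible for related ones.

Scampicchio, Bisiacco and Pillonetto [1] studied the case in which the relation is mutual orthogonality. In their experiments, orthogonality brought little when all tasks were well sampled, and a clear gain when some tasks lacked a window of measurements. We call the set of unobserved locations of a task its *hole*. Their finding raises the question of this paper: which holes can orthogonality fill?

With $r$ tasks there are $r(r-1)/2$ constraints, so at most $(r-1)/2$ values per task can be recovered on average. It is not clear that this bound can be attained. When every task has a hole, none can serve as a known reference. Overlapping holes make the equations quadratic and can make them dependent. We show that, for generic functions on a grid of at least $2r$ points, holes of this size can be placed arbitrarily, as long as no location is missed by too many tasks.

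### 1.1. Related work

*Orthogonal multi-task learning.* The theory in [1] concerns existence and convergence of orthogonalized single-task estimates. Inside a hole, the single-task estimates converge to an extension chosen by the kernel. Whether the data determine the true functions there is not addressed.

*Completion of frames.* Triangular patterns, in which the columns of an orthogonal matrix are found one at a time, are classical in econometric identification [2]. Bernstein, Farnsworth and Rodriguez [3] study which entries determine a unit-norm tight frame, with a full answer in dimension three. Li [4] gives a rank formula for sparse patterns in that model when the number of frame vectors is large enough. The variety of orthogonal frames is studied in [5], and particular zero patterns of small orthogonal matrices in [6]. We know of no earlier result that reaches the counting bound under degree conditions alone.

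*Rigidity and point counting.* We borrow the linearization of a completion problem and its dual description by stress matrices from rigidity theory [7,8]. Our passage from finitely many solutions to one adapts Tanigawa's idea of deleting a vertex [9]. Degree conditions for the rigidity of graphs are studied in [10]. Bounding character sums through the ranks of the forms involved is classical [11], and the bilinear version underlies the geometric rank of tensors [12]. For windows we use bases of minimal span, as in coding theory [13].

### 1.2. Contribution

For $n\ge2r$ and generic tasks, we prove that the holes admit finitely many fillings if the bound $(r-1)/2$ holds for each task and each location. If the bound holds strictly, the filling is unique. No randomness or geometric structure of the holes is needed. For all $n\ge r$ we obtain uniqueness with a loss of order $r^{2/3}$ in the bound.

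For $n\ge 2r$ and windows with distinct right endpoints, we prove that counting constraints gives the exact generic dimension of the ambiguity, whatever the lengths and overlaps. We also derive small-noise consistency of the estimator of [1], and a linear reconstruction method for holes that interact with few others.

The main step reduces identifiability to counting matrices of given rank supported on the holes. A greedy ordering of the locations then gives the required count.

### 1.3. Outline

Section 2 sets up the model. Section 3 develops the reduction and the counts. Section 4 states and proves the theorems. Section 5 applies them to four examples, and Section 6 concludes.

## 2. Problem statement

Fix $n$ input locations at which the kernel matrix is invertible, and let $V$ be the span of the corresponding kernel sections. This is the space used for computation in [1, Section 3.2], and we assume that the true tasks belong to it. We identify a function in $V$ with its vector of $n$ values. The inner product that defines orthogonality is
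$$\langle f,g\rangle=f^\top Wg,$$
where $W$ is any known positive definite matrix.

A family of $r$ tasks, $2\le r\le n$, is an $n\times r$ matrix $F=(f_1,\dots,f_r)$. We write $F^*=F^\top W$. Families of nonzero, mutually orthogonal tasks form a manifold $\mathcal O$ of dimension $nr-R$, where
$$R=\binom r2 .$$

Task $i$ is observed at all locations outside its hole $S_i\subset\{1,\dots,n\}$. Let $T_k=\{i:k\in S_i\}$ be the set of tasks that miss location $k$. The number of missing values and the *load* of the pattern are
$$h=\sum_i|S_i|=\sum_k|T_k|,\qquad d=\max\Big\{\max_i|S_i|,\ \max_k|T_k|\Big\}.$$
We assume $d\ge1$. Let $N_i\subset V$ consist of the vectors supported on $S_i$. Let $\mathcal M$ be the space of $n\times r$ matrices whose $i$-th column lies in $N_i$ for every $i$. A *completion* of $F$ is a family $F'\in\mathcal O$ with $F'-F\in\mathcal M$. The problem is to describe the set of completions.

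A property holds for *generic* $F$ if it fails only on a semialgebraic subset of $\mathcal O$ of lower dimension. It then has probability one under any prior with a density on $\mathcal O$. We use three simple facts.

- There are finitely many patterns, so one exceptional set serves for all of them. The holes may therefore depend on $F$.
- The identifiability properties below are invariant under rescaling the tasks, so they also hold for almost every orthonormal family.
- Deleting tasks is a submersion, so subfamilies of a generic family are generic.

We also use standard facts on semialgebraic sets: the dimension formula for fibres, the existence of selections, and generic smoothness [14].

## 3. Methodology

### 3.1. Single hole and the counting bound

If only one task has a hole, orthogonality to the others gives $r-1$ linear equations for its missing values. More generally, a set of $z$ tasks takes part in
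$$c(z)=zr-\frac{z(z+1)}2$$
constraints. Define the *deficiency* of the pattern by
$$\delta=\max_{I\subset\{1,\dots,r\}}\Big(\sum_{i\in I}|S_i|-c(|I|)\Big)\ge0. \tag{1}$$
By Hall's theorem, $\delta=0$ exactly when each constraint can be assigned to one of its two tasks so that task $i$ receives at least $|S_i|$ of them. This is the form of Landau's condition on tournament scores [15].

### 3.2. Multi-task case: linearization

It will be useful to allow some constraints to be discarded. Fix a set of discarded pairs of tasks, with each task in at most $\Delta$ of them. Unless stated otherwise, nothing is discarded and $\Delta=0$.

Let $\mathcal B$ be the space of symmetric $r\times r$ matrices with zero diagonal. Let $\mathcal C\subset\mathcal B$ consist of those that also vanish on the discarded pairs. Put $U=WF$ and
$$K_F=\{X\in\mathcal M:\ \operatorname{tr}(X^\top UC)=0\ \text{ for all }C\in\mathcal C\},$$
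$$L_F=\{C\in\mathcal C:\ (UC)_{ki}=0\ \text{ whenever }k\in S_i\}.$$
Thus $K_F$ consists of the perturbations inside the holes that preserve the retained constraints to first order. The two spaces are the kernels of mutually adjoint maps, so
$$\dim L_F=\dim\mathcal C-h+\dim K_F. \tag{2}$$
Considering only perturbations of the tasks in a set $I$ shows that, for every $F$,
$$\dim K_F\ge\delta. \tag{3}$$

**Lemma 1.** *Suppose nothing is discarded. For generic $F$, the completions form a set of dimension at least $\dim K_F$. If $\dim K_F=\kappa$ for generic $F$, this dimension is generically $\kappa$. In particular, $\kappa=0$ gives finitely many completions.*

**Proof.** Let $\pi$ map $F\in\mathcal O$ to its observed values. The kernel of $d\pi$ is $K_F$, and the rank of $d\pi$ is locally constant near a generic point. The constant rank theorem gives the first claim.

The values of $\pi$ with a fibre of dimension above $\kappa$ form a set of dimension less than $\dim\mathcal O-\kappa$. Since $\pi$ has generic rank $\dim\mathcal O-\kappa$, the preimage of this set has empty interior. ∎

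### 3.3. Multi-task case: reduction to counting

The spaces $\mathcal M,\mathcal B,\mathcal C$ make sense over a finite field $\mathbb F_q$. We take $q$ odd, and constants in $O(\cdot)$ depend only on $n$ and $r$. We use the following standard transfer principle.

**(T)** Consider polynomial equations and inequations with integer coefficients, which may involve an invertible symmetric matrix $Q$ as a parameter. Suppose they have $O(q^D)$ solutions over every $\mathbb F_q$ of odd order, for every such $Q$. Then, for every real invertible symmetric $Q$, the real solutions form a set of dimension at most $D$.

Indeed, the Lang–Weil estimate [16] gives the dimension bound over the algebraic closure of $\mathbb F_p$ for each odd prime $p$. The bound, quantified over $Q$, is a first-order statement, so it holds over $\mathbb C$ [17]. Real dimension is at most complex dimension.

**Proposition 1.** *Let $n\ge2r$ and $\kappa\ge0$. Suppose that, for $0\le z\le r$, the space $\mathcal M$ over $\mathbb F_q$ contains*
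$$O\big(q^{\,c(z)-\Delta z+\kappa}\big) \tag{4}$$
*matrices of rank $z$. Then $\dim K_F\le\kappa$ for generic $F$.*

**Proof.** Fix an invertible symmetric $Q$ over $\mathbb F_q$. Let $\mathcal I$ be the set of pairs $(U,C)$, with $C\in\mathcal C$, such that $U^\top QU$ is diagonal and $UC$ vanishes on the holes. For a nontrivial additive character $\psi$,
$$|\mathcal I|=q^{-h-R}\sum_{X\in\mathcal M}\sum_{B\in\mathcal B}\sum_{C\in\mathcal C}\ \sum_U\psi\big(\operatorname{tr}(X^\top UC)+\operatorname{tr}(BU^\top QU)\big).$$

Let $Z$ be the row space of $X$ and let $H=\ker B$. Write
$$z=\dim Z,\qquad b=\operatorname{rank}B,\qquad y=\dim(Z\cap H).$$
The quadratic form in $U$ has rank $nb$, and its radical consists of the matrices with rows in $H$. The inner sum is a Gauss sum. It vanishes unless $XCH=0$, and otherwise has modulus $q^{nr-nb/2}$. We count the triples $(X,B,C)$ with $XCH=0$ and given $z,b,y$.

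The number of matrices $X$ is bounded by (4). Given $X$, choose first $Z\cap H$ and then $H$. There are $O(q^{\,y(z-y)+b(r-b-y)})$ choices.

Given $H$, the matrix $B$ is determined by a principal $b\times b$ submatrix whose coordinates are complementary to $H$. That submatrix has zero diagonal, so there are at most $q^{\binom b2}$ choices.

Finally, $C$ must annihilate
$$Z\odot H=\operatorname{span}\{vw^\top+wv^\top:\ v\in Z,\ w\in H\}.$$
This space has dimension $z(r-b)-\binom y2$, because symmetrization on $Z\otimes H$ has kernel $\Lambda^2(Z\cap H)$. The conditions that are trivial on $\mathcal C$ come from elements supported on the diagonal and the discarded pairs.

To bound these, choose a set $J$ of $z$ coordinates onto which $Z$ projects bijectively. Then $\mathbb F_q^r=Z^\perp\oplus\mathbb F_q^J$, where $Z^\perp$ is the annihilator of $Z$. An element of $Z\odot H$ vanishes as a bilinear form on $Z^\perp\times Z^\perp$, so it is determined by its rows in $J$. The trivial conditions therefore span at most $(\Delta+1)z$ dimensions. Hence the number of matrices $C$ is at most
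$$q^{\dim\mathcal C-z(r-b)+\binom y2+(\Delta+1)z}.$$

Add the four exponents and subtract $nb/2$. With the integer $t=b+y-z$, the result is
$$\dim\mathcal C+\kappa-\frac{b(n-2r)}2-\frac{t(t+1)}2\ \le\ \dim\mathcal C+\kappa .$$
Consequently $|\mathcal I|=O(q^{\,nr-R+\dim\mathcal C-h+\kappa})$.

Apply (T) with $Q=W^{-1}$, noting that $U^\top QU=F^*F$. The real pairs $(F,C)$ with $F\in\mathcal O$ and $C\in L_F$ form a set of dimension at most
$$\dim\mathcal O+\dim\mathcal C-h+\kappa.$$
By (2), the families with $\dim K_F>\kappa$ form a set of dimension less than $\dim\mathcal O$. ∎

### 3.4. The count for arbitrary holes

Let $E_k\subset\mathbb F_q^r$ be the coordinate subspace indexed by $T_k$. For a subspace $Z\subset\mathbb F_q^r$, put
$$\nu(Z)=\sum_k\dim(Z\cap E_k).$$
Exactly $q^{\nu(Z)}$ matrices of $\mathcal M$ have all their rows in $Z$.

**Lemma 2.** *Let $s\ge1$ and $d\le(r-s)/2$. For $s\le z\le r$,*
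$$\sum_{\dim Z=z}q^{\nu(Z)}=O\big(q^{\,z(r-(z+s)/2)}\big). \tag{5}$$
*For every $z$, the number of matrices of rank $z$ in $\mathcal M$ is bounded by the right side of (5), and also by $O(q^{2dz})$.*

**Proof.** Put $a=(r-s)/2$ and $w=r-z$. Omit the locations with $T_k=\emptyset$. For a given $Z$, define
$$\nu_k=\dim(Z\cap E_k),\qquad \rho_k=|T_k|-\nu_k.$$
Since $\rho_k=\dim\big((E_k+Z)/Z\big)$, we have $\rho_k\le w$.

Order the locations so that $\rho_k$ is nondecreasing, and set
$$Z_k=\sum_{l\le k}(Z\cap E_l),\qquad \varepsilon_k=\dim Z_k-\dim Z_{k-1}.$$
There are $O(1)$ possibilities for the ordering and the numbers $\nu_k,\varepsilon_k$, so we fix them.

Given $Z_{k-1}$, the space $Z\cap E_k$ contains the known space $Z_{k-1}\cap E_k$ with codimension $\varepsilon_k$. It has codimension $\rho_k$ in $E_k$, so there are $O(q^{\varepsilon_k\rho_k})$ choices for it. After the last location, there are $O(q^{(z-\sum\varepsilon_k)w})$ choices for $Z$. The number of subspaces is thus
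$$O\big(q^{\,zw-\sum_k\varepsilon_k(w-\rho_k)}\big). \tag{6}$$

Choose a set $J$ of $\dim Z_k$ coordinates onto which $Z_k$ projects bijectively. For $l\le k$, the space $Z\cap E_l$ lies in $Z_k$, so $\nu_l\le|T_l\cap J|$. The bound on the hole sizes gives
$$\sum_{l\le k}\nu_l\le\sum_{i\in J}|S_i|\le a\sum_{l\le k}\varepsilon_l .$$
The weights $w-\rho_k$ are nonnegative and nonincreasing. Summation by parts yields
$$\sum_k\varepsilon_k(w-\rho_k)\ge\frac1a\sum_k\nu_k(w-\rho_k).$$
Multiplying (6) by $q^{\sum\nu_k}$, we obtain an exponent of at most
$$zw+\frac1a\sum_k\nu_k(a-w+\rho_k). \tag{7}$$

Write $\nu_k=x_k|T_k|$. The bound $|T_k|\le a$ gives $\rho_k\le a(1-x_k)$. Since $2a-w=z-s$,
$$\nu_k(a-w+\rho_k)\le|T_k|\,x_k(z-s-ax_k)\le|T_k|\frac{(z-s)^2}{4a}.$$
Also $\sum_k|T_k|\le ra$. So (7) is at most
$$zw+\frac{r(z-s)^2}{2(r-s)}\le zw+\frac{z(z-s)}2,$$
where we used $s\le z\le r$. This proves (5), and hence the first bound on the number of matrices when $z\ge s$.

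A matrix of rank $z$ is determined by the rows and columns through a nonsingular $z\times z$ submatrix. In $\mathcal M$ these contain at most $2dz$ free entries, which gives the second bound. For $z<s$ the second bound implies the first, because $2d\le r-s\le r-(z+s)/2$. ∎

### 3.5. The count for windows

A *window* is a set of consecutive locations.

**Lemma 3.** *Suppose the nonempty holes are windows with distinct right endpoints. Then $\mathcal M$ contains $O(q^{\,c(z)+\delta})$ matrices of rank $z$.*

**Proof.** Number the tasks with nonempty holes so that their right endpoints satisfy $b_1<b_2<\cdots$. The row space $Z$ of a matrix in $\mathcal M$ is supported on these tasks.

Let $J$ be the set of last nonzero positions of nonzero vectors in $Z$, so that $|J|=z$. For $j\in J$, choose $v_j\in Z$ whose last nonzero entry is a $1$ in position $j$, and whose first nonzero position $i_j$ is as large as possible.

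The dimension of $Z\cap E_k$ is the number of last positions of its nonzero vectors. Suppose one of these vectors has last position $j$ and first position $i$. Then $k\in S_j\cap S_i$ and $i\le i_j$, so
$$k\le b_{i_j}\le b_j-(j-i_j).$$
At most $\max\{0,|S_j|-(j-i_j)\}$ locations of $S_j$ satisfy this inequality. With $I=\{j\in J:|S_j|>j-i_j\}$, we obtain
$$\nu(Z)\le\sum_{j\in I}\big(|S_j|-(j-i_j)\big).$$

Fix $J$ and the indices $i_j$. There are at most $q^{\,j-i_j}$ choices for each $v_j$ with $j\in I$. There are then $O(q^{(z-|I|)(r-z)})$ choices for $Z$, and $q^{\nu(Z)}$ for the matrix. The total exponent is at most
$$\sum_{j\in I}|S_j|+(z-|I|)(r-z)\le\delta+c(|I|)+(z-|I|)(r-z)\le\delta+c(z).$$
The last step uses $c(t)-c(t-1)=r-t$. ∎

## 4. Theoretical analysis of the completion problem

We address three questions.

**(Q1):** How large can arbitrary holes be?

**(Q2):** How much ambiguity remains when the holes are windows?

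**(Q3):** Can an estimator recover the missing values?

**Theorem 1.** *For any inner product and any pattern of holes, the following hold for generic $F$.*

*(a) If $n\ge2r$ and $d\le(r-1)/2$, then $F$ has finitely many completions.*

*(b) If $n\ge2r$ and $d<(r-1)/2$, then $F$ is its only completion.*

*(c) If $n\ge r$ and $d\le r/2-20r^{2/3}$, then $F$ is its only completion.*

*(d) If the average hole size $h/r$ exceeds $(r-1)/2$, then $F$ has infinitely many completions.*

**Theorem 2.** *Let $n\ge2r$, and suppose the nonempty holes are windows with distinct right endpoints. For generic $F$, the set of completions has dimension exactly $\delta$. In particular, it is finite if and only if*
$$\sum_{i\in I}|S_i|\le|I|\,r-\frac{|I|(|I|+1)}2\qquad\text{for every set }I\text{ of tasks}.$$

For (Q3), let $y_{ki}=F_{ki}+\sigma e_{ki}$ for $k\notin S_i$, with independent standard Gaussian $e_{ki}$. Let $\hat F$ be a global minimizer over $G=(g_1,\dots,g_r)\in V^r$ of
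$$\frac1{\sigma^2}\sum_i\sum_{k\notin S_i}(y_{ki}-G_{ki})^2+\sum_i\gamma_i\|g_i\|_{\mathcal H}^2+\lambda\sum_{i<j}\langle g_i,g_j\rangle^2, \tag{8}$$
where $\|\cdot\|_{\mathcal H}$ is the RKHS norm. This is the finite-dimensional estimator of [1] with a common noise level and a common interaction weight.

Say that two holes $S_i,S_j$ *interact* if $W_{kl}\ne0$ for some $k\in S_i$ and $l\in S_j$.

**Theorem 3.** *The following hold for generic $F$.*

*(a) Assume the hypothesis of Theorem 1(b) or 1(c). Fix $\gamma_i>0$ and take $\lambda\ge\sigma^{-2}$. Then $\|\hat F-F\|=O_P(\sigma)$ as $\sigma\to0$, including inside the holes. The implicit constant may depend on $F$ and on the fixed data of the problem.*

*(b) Suppose $n\ge2r$, each hole interacts with at most $\Delta$ others, and $d\le(r-1)/2-\Delta$. With exact data, the constraints of the non-interacting pairs form a linear system whose unique solution is the vector of missing values.*

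### 4.1. Finitely many completions

**Proof of Theorem 1(a), 1(d) and Theorem 2.** Lemma 2 with $s=1$ gives (4) with $\Delta=\kappa=0$. By Proposition 1,
$$n\ge2r,\quad d\le(r-1)/2\quad\Longrightarrow\quad K_F=0\ \text{ for generic }F. \tag{9}$$
Lemma 1 gives part (a). In part (d) we have $\delta\ge h-R>0$, so (3) and Lemma 1 apply.

For windows, Lemma 3 and Proposition 1 give $\dim K_F\le\delta$ generically. The reverse inequality is (3), and Lemma 1 completes the proof. ∎

### 4.2. Uniqueness

Write $F_{-j}$ for the family with task $j$ deleted.

**Lemma 4.** *Let $n\ge r$ and $d\le(r-2)/2$. Suppose that, for generic $F$, we have $K_F=0$ and $K_{F_{-j}}=0$ for every $j$. Then every completion of a generic $F$ has the same span as $F$.*

**Proof.** Suppose not. By semialgebraic selection, on some open subset of $\mathcal O$ there is a smooth map $\Theta$ taking $F$ to a completion $F'$ with a different span. We have $\pi\circ\Theta=\pi$, and $d\pi$ is generically injective. So $\Theta$ is generically a local diffeomorphism, and we may take both $F$ and $F'$ to be generic.

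Fix $j$ and a vector $v\perp\operatorname{span}F_{-j}$. The matrix with $j$-th column $v$ and all other columns zero is tangent to $\mathcal O$ at $F$. Its image $X=(x_1,\dots,x_r)$ under $d\Theta$ is tangent at $F'$ and satisfies
$$x_j-v\in N_j,\qquad x_i\in N_i\quad(i\ne j).$$
Hence $X_{-j}\in K_{F'_{-j}}=0$. Tangency then gives $x_j\perp\operatorname{span}F'_{-j}$. We conclude that
$$(\operatorname{span}F_{-j})^\perp\subset(\operatorname{span}F'_{-j})^\perp+N_j.$$
Taking orthogonal complements,
$$\operatorname{span}F'_{-j}\cap N_j^\perp\subset\operatorname{span}F. \tag{10}$$

Let $u_k\in\mathbb R^r$ be the rows of $WF'$, and let $e_1,\dots,e_r$ be the standard basis. The left side of (10) is $F'P_j^\perp$, where
$$P_j=\operatorname{span}\big(\{e_j\}\cup\{u_k:k\in S_j\}\big).$$

Every square minor of $WF'$ is generically nonzero. Indeed, a minor on a row set $T$ is nonzero when the corresponding tasks form a basis of the vectors supported on $T$. It is also analytic, and sign changes of tasks relate the components of $\mathcal O$. Thus any $r$ of the vectors $u_k,e_i$ are independent.

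The spaces $P_1$ and $P_j$ together have at most $2d+2\le r$ generators. So a vector in $P_1\cap P_j$ involves only their common generators. No generator is common to all the $P_j$, since no location is missed by every task. Therefore $\bigcap_jP_j=0$, that is, $\sum_jP_j^\perp=\mathbb R^r$.

Summing (10) over $j$ gives $\operatorname{span}F'\subset\operatorname{span}F$. Both spaces have dimension $r$, which is a contradiction. ∎

**Proof of Theorem 1(b).** Since $d$ is an integer, $d\le(r-2)/2$. So (9) applies to $F$ and to each $F_{-j}$. By Lemma 4, any completion $F'$ satisfies $f_i'-f_i\in\operatorname{span}F\cap N_i$. This intersection is generically zero, because $r+|S_i|\le n$. ∎

### 4.3. Grids with fewer than $2r$ points

The character sum in Proposition 1 needs $n\ge2r$. Below that range we use the polar decomposition instead. The *corank* of a matrix is the dimension of its kernel.

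**Proposition 2.** *Let $n\ge r$, and let $s$ be an integer with $s^3>4r^2$ and $d\le r/2-12s$. Then $K_F=0$ for generic $F$.*

**Proof.** By rescaling, we may work on the manifold of orthonormal families, which has dimension $nr-R-r$. Steps 1 and 2 use only $n\ge r$, $s^3>4r^2$ and $d\le(r-s)/2$.

*Step 1: generically, $L_F$ contains a matrix of corank less than $s$.*

Suppose this fails on a set of full dimension, and take $F$ in that set. For a subspace $L\subset L_F$, let $z(L)$ be the least corank of its elements. Choose $L$ to maximize $\dim L+s\,z(L)/2$, and put $z=z(L)\ge s$. Comparing with $L_F$ and using (2),
$$\dim L\ge R-h+s^2/2-sz/2. \tag{11}$$

We claim that the nonzero eigenvalues of a generic $C\in L$ have multiplicity at most $2r/s$. As a polynomial on $\mathbb R\times L$, factor
$$\det(xI-C)=x^z\prod_\alpha p_\alpha(x,C)^{m_\alpha},$$
with distinct irreducible factors $p_\alpha\ne x$ that are monic in $x$. For generic $C$, the roots of $x\prod_\alpha p_\alpha$ are simple.

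Let $\mu$ be a root of $p_\alpha(\cdot,C)$, with eigenvector $v$. The determinant vanishes on the linear space
$$\{(x,C')\in\mathbb R\times L:\ C'v=xv\},$$
so one of its factors does. This space contains $(\mu,C)$, so that factor is $p_\alpha$.

It follows that every element of $L'=\{C'\in L:C'v=0\}$ has zero as an eigenvalue of multiplicity at least $z+m_\alpha$. These matrices are real symmetric, so $z(L')\ge z+m_\alpha$. Since $\dim L'\ge\dim L-r$, maximality gives $sm_\alpha/2\le r$. This proves the claim.

Let $\mathcal J_z$ be the set of pairs $(F,C)$ in which $F$ is orthonormal, $C\in L_F$ has corank $z$, and the nonzero eigenvalues of $C$ have multiplicity at most $2r/s$. By (11), for some $z\ge s$,
$$\dim\mathcal J_z\ge nr-r-h+s^2/2-sz/2. \tag{12}$$

For an upper bound, map $(F,C)$ to $Y=FC$. The matrix $WY$ has corank $z$ and vanishes on the holes. Over $\mathbb F_q$, if such a matrix has kernel $Z$, its $k$-th row annihilates $Z+E_k$. There are therefore at most $q^{\,nr-h-nz+\nu(Z)}$ of them with that kernel. By (5) and (T), the possible $Y$ form a set of dimension at most
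$$nr-h-nz+z\big(r-(z+s)/2\big).$$

Given $Y$, we have $C^2=Y^*Y$. To specify $C$, we split each eigenspace of $Y^*Y$ with eigenvalue $\mu^2>0$ into orthogonal eigenspaces for $\mu$ and $-\mu$. If these have dimensions $m_\mu$ and $m_{-\mu}$, the number of parameters is
$$\sum_{\mu>0}m_\mu m_{-\mu}\le\frac{2r}s\cdot\frac r2=\frac{r^2}s.$$
Now $F$ is determined on the range of $C$. On $\ker C$ it is an isometry into a space of dimension $n-r+z$. This takes $z(n-r+z)-z(z+1)/2$ parameters. Adding the three contributions,
$$\dim\mathcal J_z\le nr-h-sz/2+r^2/s.$$
With (12), this gives $s^2/2\le r+r^2/s\le2r^2/s$, contrary to $s^3>4r^2$.

*Step 2: generically, $\operatorname{rank}(\Pi X)<s$ for all $X\in K_F$, where $\Pi=I-FF^*$.*

Take $C\in L_F$ of corank less than $s$, and any $n\times r$ matrix $G$ with $F^*G=0$. Near a generic $F$, the dimension of $L_F$ is constant. So there is a smooth curve $(F(t),C(t))$ through $(F,C)$ with $\dot F(0)=G$ and $C(t)\in L_{F(t)}$.

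Differentiate $\operatorname{tr}(X^*F(t)C(t))=0$ at $t=0$. The term containing $\dot C$ vanishes because $X\in K_F$. Hence $\operatorname{tr}(X^*GC)=0$ for all such $G$, which means $\Pi XC=0$. The rank bound follows.

*Step 3: generically, every $X\in K_F$ has rank less than $12s$.*

Put $A=F^*X$. For a set $I$ of $s$ tasks, apply Step 2 to the family with those tasks deleted. The deleted tasks are orthogonal to the remaining ones, so $\operatorname{rank}A[I,I^c]<s$.

Choose a largest nonsingular submatrix $A[I,J]$ with $I\cap J=\emptyset$. Its size $t$ is less than $s$. Subtract from $A$ the matrix $A[:,J]\,A[I,J]^{-1}A[I,:]$, which has rank $t$. The remainder vanishes on the rows $I$ and the columns $J$. By maximality, it also vanishes at every off-diagonal position with both indices outside $I\cup J$.

The remainder is therefore supported on the diagonal, the rows $J$ and the columns $I$. So $\operatorname{rank}(A-D)\le3t$ for some diagonal $D$. By Step 2,
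$$X-FD=F(A-D)+\Pi X$$
has rank less than $4s$.

Suppose $D$ has at least $8s$ nonzero entries. Then $8s$ of the tasks form the sum of a matrix supported on their holes and a matrix of rank less than $4s$. Such sums have dimension at most $8sd+4s(n+8s)$. Orthonormal families of $8s$ tasks have dimension $8sn-4s(8s+1)$, which is larger because $2d+16s+1<n$. So generically $\operatorname{rank}D<8s$, and thus $\operatorname{rank}X<12s$.

*Step 4: generically, $K_F$ contains no matrix of rank $t$ with $0<t<12s$.*

By Lemma 2 and (T), the matrices of rank $t$ in $\mathcal M$ form a set of dimension at most $2dt$. Fix one, and write $X=X_JP$, where $X_J$ consists of $t$ independent columns.

Write $F=OF_0$, with $F_0$ fixed and $O$ an isometry of $V$. As $O$ varies, $G=O^{-1}X_J$ runs over an orbit of dimension $nt-t(t+1)/2$. We have
$$A=F^*X=(F_0^*G)P,\qquad A[:,J]=F_0^*G.$$
If $X\in K_F$, then $A_{ji}=-A_{ij}$ for $j\notin J$ and $i\in J$. So the rows of $F_0^*G$ outside $J$ are determined by its rows in $J$. This confines $G$ to a linear space of dimension $nt-(r-t)t$.

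The maps $O\mapsto G$ and $O\mapsto F$ are submersions onto their images. Hence the families with $X\in K_F$ have codimension at least
$$(r-t)t-\frac{t(t+1)}2\ \ge\ t(r-2t)\ >\ 2dt.$$
Their union over $X$ is not of full dimension.

Steps 3 and 4 together give $K_F=0$. ∎

**Proof of Theorem 1(c).** The hypothesis forces $r^{1/3}\ge40$. With $s=\lceil1.6\,r^{2/3}\rceil$, we have $s^3>4r^2$ and $d\le(r-2)/2-12s$. So Proposition 2 applies to the whole family and after deleting any one or two tasks.

Apply Lemma 4 to each $F_{-j}$. Any completion $F'$ satisfies $\operatorname{span}F'_{-j}=\operatorname{span}F_{-j}$ for all $j$. Intersecting over $j\ne i$ shows that $f_i'$ is a multiple of $f_i$. Generically $f_i$ has a nonzero observed value, so $f_i'=f_i$. ∎

### 4.4. Estimation

**Proof of Theorem 3.** (a) Let $\Psi$ map $G\in V^r$ to its observed values and its inner products $\langle g_i,g_j\rangle$ for $i<j$. The kernel of $d\Psi$ at $F$ is $K_F$, which is zero by (9) or Proposition 2.

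Every task of a generic $F$ has a nonzero observed value. So any $G$ with $\Psi(G)=\Psi(F)$ is a completion, and equals $F$ by Theorem 1. It follows that on each compact set
$$\|G-F\|\le C_0\|\Psi(G)-\Psi(F)\| \tag{13}$$
for some constant $C_0$. Near $F$ this comes from injectivity of the differential, and elsewhere from compactness.

The value of (8) at $F$ is a constant plus a chi-squared variable whose law does not depend on $\sigma$. On the event that this value is at most $t$, the second term of (8) confines $\hat F$ to a fixed compact set. The other two terms give $\|\Psi(\hat F)-\Psi(F)\|\le3\sigma\sqrt t$. Now apply (13).

(b) Discard the interacting pairs. For a retained pair and $X\in\mathcal M$, we have $\langle x_i,x_j\rangle=0$. The retained constraints are therefore affine in the missing values, and their solution set is $F+K_F$. Lemma 2 with $s=2\Delta+1$ gives (4) with $\kappa=0$. Proposition 1 gives $K_F=0$. ∎

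## 5. Worked examples

The following are exact consequences of the results above. No simulations are involved.

### 5.1. First example: the design of [1]

The missing-data experiment of [1] has $n=100$ and $r=20$, with eight tasks each missing a window of 30 samples. Suppose the windows are at distinct positions. For generic tasks in $V$, Theorem 2 gives
$$\delta=240-c(8)=116.$$
Orthogonality thus removes 124 of the 240 unknown degrees of freedom, and smoothness must supply the rest. With windows of length 15, only finitely many completions would remain.

By Theorem 1(b), all twenty tasks could instead lose nine arbitrary values each and still be determined uniquely, provided no location is lost more than nine times. These statements concern generic tasks, and need not apply to the particular sinusoids used in [1].

### 5.2. Second example: spline kernel and staggered windows

For the kernel $\min(x,x')$ and the $L^2$ inner product, the cardinal functions of $V$ are piecewise linear and $W$ is tridiagonal. Suppose all tasks miss windows of length $\ell$ whose left endpoints are at least $g\ge1$ apart. Then $d=\ell$, and each hole interacts with at most $2\ell/g$ others.

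For $n\ge2r$ and generic tasks, Theorem 3(b) recovers all missing values from one linear system if
$$\ell\,(1+2/g)\le(r-1)/2.$$
For large $g$, this approaches the limit set by Theorem 1(d).

### 5.3. Third example: a shared hole

Suppose $m$ tasks all miss the same $p$ locations, with $p,m\ge2$ and $p+m\ge r+2$. The vectors supported on those locations contain a plane orthogonal to the other $r-m$ tasks. Rotating this plane preserves all inner products and all observed values. For generic $F$, it produces a continuum of completions.

For $r\ge5$, take $p=\lfloor(r-1)/2\rfloor$ and $m=r+2-p$. This shows that the bound on the number of tasks per location in Theorem 1(a) cannot be raised to $r/2+3$. The choice $p=2$, $m=r\ge5$ has $\delta=0$, so the condition on endpoints in Theorem 2 cannot be dropped.

### 5.4. Fourth example: orthogonal matrices

Take $W=I$ and $n=r$. By Theorem 1(c), almost every orthogonal matrix is determined by **every** set of its entries that contains at least $n/2+20n^{2/3}$ entries from each row and each column. The set may be chosen after seeing the matrix. The fraction $1/2$ is optimal, since the orthogonal group has dimension $n(n-1)/2$.

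## 6. Conclusions

For generic functions on a grid of at least $2r$ points, each orthogonality constraint is worth one missing measurement. This holds for every arrangement of holes with load at most $(r-1)/2$, and the filling is unique below that value. For windows with distinct right endpoints, counting constraints gives the exact dimension of the ambiguity. On smaller grids, the threshold is still $(1/2-o(1))r$.

Three questions remain open. The constant in Theorem 3(a) is not shown to be uniform in $F$ or in the dimensions. Our efficient reconstruction covers holes with limited interaction, while for heavily overlapping holes we prove identifiability and consistency of global minimizers only. We also do not know whether the term of order $r^{2/3}$ can be removed when $r\le n<2r$.
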